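\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\bL}{\mathbf{L}}

\title{\normalsize STRICT UNBIASEDNESS OF GREENWOOD'S TEST ON THE CIRCLE AT ANY FIXED LEVEL FOR ALL SUFFICIENTLY LARGE SAMPLE SIZES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests of fit for a specified continuous distribution are considered which use the sum of the $r$-th powers of the spacings. Greenwood's test ($r=2$) on the unit interval is shown to be biased for every sample size and every level. If the two end spacings are joined, then at any fixed level and for every sufficiently large sample size the exact power exceeds the level against all alternatives simultaneously. This holds for every $r>0$, whereas for $r\le0$, including Moran's logarithmic statistic, the circular test is biased for all sample sizes $n\ge2$. For the circular tests with $r>0$ we also determine all sequences of alternatives along which the power tends to the level or to one. The required sample size is not made explicit.
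\end{abstract}

\section{Introduction and Notation}

The statistic of Greenwood (1946) is the square sum
\[
G=\sum_{i=1}^n D_i^2
\]
of $n\ge2$ spacings $D_i\ge0$ with $\sum D_i=1$. Suppose we test whether the cdf $F$ of an i.i.d.\ sample equals a given continuous cdf $F_0$. The spacings can be formed from the values $F_0(X_i)$ in two ways. In the \emph{linear} test $n-1$ values cut $[0,1]$ into $n$ intervals. In the \emph{circular} test $n$ values cut the circle $\mathbb R/\mathbb Z$ into $n$ arcs, so that the two end intervals count as one spacing. Ties give spacings of length zero. In both cases $(D_1,\dots,D_n)$ is uniformly distributed on the simplex under the hypothesis. Hence the exact distribution and the quantiles in Royen (2010) apply to both tests.

More generally we consider, for real $r$,
\begin{equation}\label{H}
H=\sum_{i=1}^n h(nD_i),\qquad h(u)=\frac{u^r-1-r(u-1)}{r(r-1)},
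\end{equation}
with the limits $h(u)=u-1-\log u$ for $r=0$ and $h(u)=u\log u-u+1$ for $r=1$. Thus $h\ge0$ and $h''(u)=u^{r-2}$, and $h(0)=\infty$ if $r\le0$. The test of level $\alpha\in(0,1)$ rejects if $H>\tau_n$, where $\tau_n$ is the exact $(1-\alpha)$-quantile of the null distribution. For $r=2$ we have $H=n(nG-1)/2$. The power sums go back to Kimball (1950), and $r=0$ gives the statistic of Moran (1951). For surveys of linear and circular spacings tests see Pyke (1965) and Rao (1976).

Once the level is exact, one wants to know whether a false hypothesis is rejected more often than a true one. A test is \emph{biased} if its power is below $\alpha$ for some $F$. It is \emph{strictly unbiased} if its power is above $\alpha$ for every $F\ne F_0$. The Kolmogorov test and the Cram\'er--von Mises test are biased, see Massey (1950) and Thompson (1966). The chi-square test with equiprobable cells is unbiased (Cohen and Sackrowitz (1975)), but it cannot detect alternatives with the same cell probabilities. Frey (2009) constructed special unbiased tests from confidence bands for a discrete set of levels. For spacings, Weiss (1956) studied the linear tests with $r>1$, in particular their consistency and the case of linear densities. Chibisov (1961) and Lockhart (2016) showed that symmetric spacings tests have no limiting power at the distance $n^{-1/2}$, and Sethuraman and Rao (1970) compared them against smooth alternatives at the distance $n^{-1/4}$. We know of no earlier result on the unbiasedness of these tests against all alternatives.

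Such limit theorems cannot decide the question, since for fixed $n$ the alternative may be arbitrarily close to $F_0$ and arbitrarily rough. For example, let the data be uniform on $M$ equally spaced points of the circle, with $M$ much larger than $n$. The mean of $G$ increases by about $n/(6M^2)$, while the power becomes a weighted count of lattice points outside a ball. The error of this count has to be bounded by a multiple of $M^{-2}$, and not even a factor $\log M$ may be lost. This is the accuracy of the optimal lattice point bounds for ellipsoids, see Bentkus and G\"otze (1997), (1999). Here it is needed for arbitrary distributions.

In section 2 all the linear tests and the circular tests with $r\le0$ are shown to be biased. The remaining sections treat the circular tests with $r>0$. Section 3 compares the statistic under an alternative with the null statistic on one probability space. Section 4 contains the substitute for the lattice point bound. The idea that large values of a characteristic function must be sparse is that of Bentkus and G\"otze, and we obtain the sparseness by the duality argument of Hal\'asz and Montgomery, see Montgomery (1971). Section 5 shows that a close alternative acts as a shift of the null distribution, with an error that is small relative to the effect of the shift. Theorem 3 in section 6 is the main result: \emph{for $r>0$ and $n\ge n_0(r,\alpha)$ the circular test is strictly unbiased.} Hence a circular test (\ref{H}) of fixed level is unbiased for large $n$ if and only if $r>0$. We do not compute $n_0$, so unbiasedness is not claimed for the range $n\le100$ of Royen's table.

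The distribution of $F_0(X)$ modulo $1$ is denoted by $\mu$, and the uniform distribution by $\mu_0$. We have $\mu=\mu_0$ if and only if $F=F_0$. For the circular test, $H_\mu$ and $H_0$ denote the statistic under $\mu$ and $\mu_0$, with characteristic functions (cf) $\hat f_\mu$ and $\hat f_0$. The power and, for $r>0$, the mean shift are
\begin{equation}\label{m}
\beta_n(\mu)=P\{H_\mu>\tau_n\},\qquad m=m_n(\mu)=E(H_\mu)-E(H_0).
\end{equation}
The standard normal density is $\phi$, and $z_\alpha$ is its $(1-\alpha)$-quantile. From section 3 on, $r>0$ is fixed and $n$ exceeds a bound depending only on $r$. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $r$, and never on $n$ or $\mu$.

\section{Some biased tests}

\begin{thm}
Let $n\ge2$.
\begin{itemize}
\item[(a)] The linear test is biased for every real $r$ and every $\alpha\in(0,1)$.
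\item[(b)] The circular test is biased for every $\alpha\in(0,1)$ if $r\le0$, and for all $\alpha$ sufficiently close to $1$ (depending on $n$ and $r$) if $r>0$.
\item[(c)] The circular Greenwood test is biased for all sufficiently small $\alpha$ (depending on $n$).
\end{itemize}
\end{thm}

\noindent Remark: By (b) and (c) the bound $n_0$ in theorem 3 must depend on the level.

\begin{proof}
The acceptance region $\mathcal K$ is a compact, convex and symmetric subset of the simplex, with probability $1-\alpha>0$. Therefore the centre $\mathbf e$ of the simplex is an interior point of $\mathcal K$.

(a) Under the hypothesis we can write $D=\mathbf e+\xi(Y-\mathbf e)$. Here $Y$ is uniform on the boundary of the simplex, and $\xi$ is independent of $Y$ with density $(n-1)\xi^{n-2}$ on $(0,1)$. We have $D\in\mathcal K$ if $Y\in\mathcal K$, and also if $\xi\le\xi_0$ for a suitable $\xi_0>0$. Hence $P\{Y\notin\mathcal K\}\ge\alpha$ and
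\[
1-\alpha\ge P\{Y\in\mathcal K\}+P\{Y\notin\mathcal K\}P\{\xi\le\xi_0\}>P\{Y\in\mathcal K\}.
\]
Since $\mathcal K$ is closed and symmetric, Fatou's lemma gives
\[
\limsup_{x\to0}P\{D\in\mathcal K\mid D_1=x\}\le P\{Y\in\mathcal K\}.
\]
For small $\varepsilon$ it follows that $P\{D\in\mathcal K\mid D_1\le\varepsilon\}<1-\alpha$, and so $P\{D\in\mathcal K\mid D_1>\varepsilon\}>1-\alpha$. The last probability is the acceptance probability for a uniform sample from $(\varepsilon,1)$.

(b) In the stated cases $\tau_n<h(0)$. So there is an $s>0$ such that all spacings of an accepted sample are at least $s$. Let $k(u)$ be the null probability of acceptance, given that the first two observations differ by $u$. This function vanishes near $0$ and has the integral $1-\alpha$. Hence it has a Fourier coefficient $\hat k(j)\ne0$ with $j\ne0$. Choose a smooth real function $g$, supported by an arc shorter than $s$, with $\hat g(j)\ne0$. For small real $a,b$ consider the density
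\[
1+ag'(u)+bg'(u-w).
\]
Expand its $n$-fold product and integrate over the accepted samples. A term which contains one of the two perturbations twice vanishes, because two observations are then closer than $s$. A term with a single perturbation vanishes by rotation invariance and $\int g'=0$. Thus the acceptance probability equals
\[
1-\alpha+n(n-1)ab\iint k(u-v)g'(u)g'(v-w)\,du\,dv .
\]
As a function of $w$ the integral has a Fourier coefficient of modulus $(2\pi j)^2|\hat k(j)||\hat g(j)|^2>0$. It is therefore non-zero for some $w$, and the sign of $ab$ is at our disposal.

(c) Write the critical value of $G$ as $(1-\varepsilon)^2$, where $\varepsilon\to0$ as $\alpha\to0$. For $\varepsilon<1/2$ we have
\[
\alpha\ge P\{\max D_i>1-\varepsilon\}=n\varepsilon^{n-1},
\]
cf.\ lemma 1 in Royen (2010). Let $\mu$ be uniform on $M=\lfloor1/\varepsilon\rfloor-2\ge2$ equally spaced points. Unless all observations coincide,
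\[
G\le(1-M^{-1})^2+M^{-2}\le1-2/(M+2)\le1-2\varepsilon .
\]
Hence the power is at most $M^{1-n}=(1+o(1))\varepsilon^{n-1}$, which is less than $\alpha$ for small $\varepsilon$.
\end{proof}

\section{The difference of $H_\mu$ and $H_0$}

From now on $r>0$ and the test is circular. The behaviour of $h$ at $0$, $1$ and $\infty$ gives
\begin{gather}
c(u^{r/2}-1)^2\le h(u)\le C(1+u)^{r+1},\qquad |h'(u)|\le Cu^{r/2-1}+C(1+u)^r,\label{h1}\\
h(au)\le Ca^{r+1}h(u)\qquad(a\ge1,\ u\ge2).\label{h2}
\end{gather}
For $x>0$ and $y\ge0$ let
\begin{equation}\label{d}
d(y,x)=h(y)-h(x)-h'(x)(y-x)=x^rh(y/x)\ge c(y^{r/2}-x^{r/2})^2 .
\end{equation}
This function increases when either argument moves away from the other.

We use a circle of length $n$. Regard $\mu$ as a distribution on $[0,1)$ with quantile function $Q$, extend $Q$ by $Q(u+1)=Q(u)+1$, and put $q(u)=nQ(u/n)$. Then $q$ is non-decreasing and $q(u)-u$ has the period $n$. Take $n$ independent uniform points on $\mathbb R/n\mathbb Z$. Let $\theta$ be the first point of this sample and $x_1,\dots,x_n$ the lengths of the successive gaps, starting from $\theta$. The vector $(x_i/n)$ is uniform on the simplex and independent of $\theta$. With
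\[
y(\theta,x)=q(\theta+x)-q(\theta),\qquad y_i=y(\theta+x_1+\dots+x_{i-1},\,x_i),
\]
the $y_i/n$ are the circular spacings of a sample from $\mu$. So we may set
\[
H_0=\sum h(x_i),\qquad H_\mu=\sum h(y_i),\qquad W=H_\mu-H_0 .
\]
The density $(1-1/n)(1-x/n)^{n-2}$ of $x_1$ is at least $c$ on $(0,2)$ and at most $e^{-x/2}$ on $(0,n)$. The density of $x_1+x_2$ is at most $xe^{-x/2}$.

The average over $\theta\in(0,n)$ is denoted by $\av{\cdot}$, and inside these brackets $y$ stands for $y(\theta,x)$. Periodicity implies $\av{y}=x$. This is the property which the linear test lacks. It yields
\begin{gather}
B(x):=\av{h(y)-h(x)}=\av{d(y,x)}\ge0,\notag\\
E(W\mid x_1,\dots,x_n)=\sum B(x_i),\qquad m=nE(B(x_1)).\label{B}
\end{gather}
If $m=0$, then $y(\theta,x)=x$ almost everywhere, so $q(u)-u$ is almost everywhere constant. Hence
\begin{equation}\label{pos}
m>0\quad\text{for every }\mu\ne\mu_0 .
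\end{equation}

\begin{lemma}
With $e(x)=\av{\min((y-x)^2,1)}$ we have
\begin{gather}
\int_0^2B(x)\,dx\le C\frac mn,\qquad B(x)\le Cx^r\frac mn\quad(x\ge1),\label{L1a}\\
e(x)\le C(1+x)^2\frac mn\quad(x>0),\label{L1b}\\
\av{(h(y)-h(x))^2}\le C(1+m)(1+x)^{2r+4}\Bigl(B(x)+\frac mn\Bigr)\quad(x>0).\label{L1c}
\end{gather}
\end{lemma}

\begin{proof}
The first inequality follows from (\ref{B}) and the lower bound for the density of $x_1$. Since $y(\theta,x+x')=y(\theta,x)+y(\theta+x,x')$ and $h$ is convex, the function
\[
b(x)=x^{1-r}B(x)=\av{xh(y/x)}
\]
is subadditive. For $1\le x\le2$ we average $b(x)\le b(u)+b(x-u)$ over $x/3<u<2x/3$ and obtain $b(x)\le Cm/n$. Every $x\ge1$ is a sum of $\lfloor x\rfloor$ numbers from $[1,2]$. This proves (\ref{L1a}).

For $1\le x\le2$ we have $e(x)\le CB(x)$ by (\ref{d}). Minkowski's inequality shows that $\sqrt e$ is subadditive and that $\sqrt{e(x)}\le\sqrt{e(x+1)}+\sqrt{e(1)}$. This gives (\ref{L1b}).

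If $y\le2(1+x)$, then integration of the bound for $h'$ gives
\[
(h(y)-h(x))^2\le Cd(y,x)+C(1+x)^{2r+2}\min((y-x)^2,1).
\]
If $y=y(\theta,x)>2(1+x)$, then $h(x)\le Ch(y)$, and $h(y)\le C(1+x)d(y,1+x)$ by (\ref{h2}). Here $d(y,1+x)\le d(y,x)$. Moreover $y(\theta',x+1)\ge y$ for $\theta-1\le\theta'\le\theta$, so that
\[
d(y,1+x)\le nB(x+1)\le Cm(1+x)^r .
\]
In this case therefore $(h(y)-h(x))^2\le Cm(1+x)^{r+2}d(y,x)$. Averaging over $\theta$ proves (\ref{L1c}).
\end{proof}

\begin{lemma}
For every $\mu$ and every complex function $g$ with Lipschitz constant $\ell$,
\begin{gather}
\Var(W)\le Cm(1+m),\label{var}\\
\bigl|E\bigl(g(H_0)(W-m)\bigr)\bigr|\le C\ell m.\label{cov}
\end{gather}
If $m\ge4$ and $K$ is an integer with $1\le K\le\log n$, then
\begin{equation}\label{low}
P\{W<cK^{-r-1}m\}\le\frac2{K!}+\frac{Cn^{1/10}}m+\frac1n .
\end{equation}
\end{lemma}

\begin{proof}
Let $w(\theta,x)$ be a bounded function of the arc from $\theta$ to $\theta+x$, and let $S_n$ be its sum over the $n$ gaps. Let $S_{n-1}$ be the corresponding sum after deletion of the first sample point. The inequality of Efron and Stein (1981) gives $\Var(S_n)\le nE((S_n-S_{n-1})^2)$. The difference involves only two adjacent gaps and their union. Given the lengths, the position of each of these arcs is uniform. Hence
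\begin{equation}\label{ES}
\Var(S_n)\le Cn\int_0^n(1+x)e^{-x/2}\av{w(\theta,x)^2}dx ,
\end{equation}
and (\ref{var}) follows from lemma 1.

For (\ref{cov}) write $x_i=\rho x_i'$ for $i\ge2$, with $\rho=(n-x_1)/(n-1)$. The $x_i'$ are the gaps of the same model with $n-1$ points, and they are independent of $x_1$. So $H'=\sum_{i\ge2}h(x_i')$ is independent of $x_1$. From (\ref{h1}) we get
\[
|h(\rho u)-h(u)|\le C|\rho-1|(1+u)^{r+1}\qquad(0\le\rho\le2),
\]
and therefore $E(|H_0-H'|\mid x_1)\le C(1+x_1)^{r+1}$. By (\ref{B}) and exchangeability,
\[
E\bigl(g(H_0)(W-m)\bigr)=nE\bigl((g(H_0)-g(H'))(B(x_1)-m/n)\bigr).
\]
Now (\ref{L1a}) gives (\ref{cov}).

For (\ref{low}) we separate the large values of $y_i$. For $A\ge2$ put
\[
h_A(u)=d(\min(u,A),A),\qquad R_A(u)=d(\max(u,A),A),
\]
and $W_A=\sum(h_A(y_i)-h_A(x_i))$. Both $h_A$ and $R_A$ are convex and non-negative, and $h-h_A-R_A$ is affine. Since $\sum y_i=\sum x_i$,
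\begin{equation}\label{split}
W=W_A+\sum R_A(y_i)-\sum R_A(x_i).
\end{equation}
By (\ref{h1}),
\[
|h_A(y)-h_A(x)|\le C|y^{r/2}-x^{r/2}|+CA^{r+1}\min(|y-x|,1).
\]
Thus Jensen's inequality, (\ref{ES}) and lemma 1 give
\begin{equation}\label{WA}
E(W_A)\ge0,\qquad\Var(W_A)\le CA^{2r+2}m .
\end{equation}
We use the two thresholds $A=n^{1/(60(r+1))}$ and $A'=2A^3$. Outside an event of probability at most $2ne^{-A/2}\le1/n$ all $x_i$ are at most $A$. The last sum in (\ref{split}) then vanishes for both thresholds.

Divide the circle into the cells $[j,j+1]$ and put $M_j=q(j+1)-q(j)$. Call a cell heavy if $M_j\ge A^2$, and let
\[
S=\sum_{j\text{ heavy}}d(M_j,A).
\]
If $x_i\le A$ and $y_i>A'$, then the $i$-th gap meets a heavy cell with $y_i\le(x_i+2)M_j$. By (\ref{h2}) this implies $R_{A'}(y_i)\le C(x_i+2)^{r+1}d(M_j,A)$. Given the lengths, the $i$-th gap meets a prescribed cell with probability at most $(x_i+1)/n$. On the exceptional event we use $\sum R_{A'}(y_i)\le nh(n)$. It follows that $E(\sum R_{A'}(y_i))\le CS+1$, and by (\ref{split})
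\[
m\le E(W_{A'})+CS+1 .
\]
If $E(W_{A'})\ge m/2$, then $P\{W_{A'}<m/4\}\le Cn^{1/10}/m$ by (\ref{WA}), and (\ref{low}) follows.

Otherwise $S\ge cm$. A cell contains $K$ or more sample points with probability at most $1/K!$. By Markov's inequality, with probability at least $1-2/K!$ the heavy cells with fewer than $K$ points contribute at least $S/2$ to $S$. Such a cell is cut into at most $K$ pieces, and on one of them $q$ increases by at least $M_j/K\ge2A$. The function $R_A$ is superadditive, since it is convex and vanishes at $0$. Cutting all gaps at the cell boundaries and using (\ref{h2}), we obtain on this event
\[
\sum R_A(y_i)\ge2c_1K^{-r-1}m
\]
with a constant $c_1>0$. Finally (\ref{WA}) gives
\[
P\{W_A<-c_1K^{-r-1}m\}\le C(KA)^{2r+2}/m\le Cn^{1/10}/m .
\]
Together with (\ref{split}) this proves (\ref{low}).
\end{proof}

\section{Some bounds for oscillatory integrals}

Let $J$ be an interval of length $L$, and put $\Lambda=L+1/L$. In this section $q$ is any bounded non-decreasing function on $J$, and $\varepsilon\ge0$ is any number such that
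\begin{equation}\label{eps}
\int_J\min\bigl((q(u)-u-q_0)^2,1\bigr)\,du\le\varepsilon\quad\text{for some constant }q_0 .
\end{equation}
Let $u<v$ be the ordered values of two independent uniform points of $J$, and define
\[
\Theta(t)=\sup_{|f|,|g|\le1}\bigl|E\bigl(f(u)g(v)\exp(ith(q(v)-q(u)))\bigr)\bigr| ,
\]
where $f,g$ are measurable complex functions. The function $\Theta$ is even, continuous and at most $1$. We put
\[
k=r+3,\qquad\gamma=\frac1{10(k+1)},\qquad p=\lceil3k/\gamma\rceil .
\]

\begin{lemma}
There is a constant $C_0\ge1$, depending only on $r$, such that
\begin{equation}\label{point}
\Theta(t)\le C_0\Lambda^k\max(1/t,\,t\varepsilon)^\gamma\qquad(t>0).
\end{equation}
If $\varepsilon>0$, then for every $T>0$
\begin{equation}\label{mean}
\int_0^T\min(t\varepsilon,\,1/t)\,\Theta(t)^p\,dt\le C\Lambda^p\varepsilon(1+T\varepsilon).
\end{equation}
\end{lemma}

\noindent Remark: The bound (\ref{point}) is void for $t$ of order $1/\varepsilon$, where $\Theta$ can return to $1$ for lattice distributions. Inequality (\ref{mean}) expresses that such returns are rare.

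\begin{proof}
Let $\omega=\max(1/t,t\varepsilon)$ and $\lambda=\omega^\gamma$. We may assume that $\omega$ is below a small constant and that $\lambda\le L$, since otherwise (\ref{point}) is trivial. Put
\[
s=\omega^{-1/10}t^{-1/2},\qquad\delta=\omega^{1/4}t^{-1/2},
\]
so that $\delta\le s\le\omega^{2/5}\le\lambda/10$. The set where $|q(u)-u-q_0|>\delta$ has measure at most $\varepsilon/\delta^2\le\omega^{1/2}$. We replace $f$ and $g$ by zero on this set, which changes the expectation by at most $4\omega^{1/2}/L$.

Take a grid of squares of side $s$, and keep those contained in $\{(u,v)\in J^2:v-u\ge\lambda\}$. The rest of the triangle has probability at most $C\lambda/L$. In a kept square with centre $(u_0,v_0)$ let
\[
z=v_0-u_0,\qquad\xi=q(u)-q_0-u_0,\qquad\eta=q(v)-q_0-v_0 .
\]
Where $f(u)g(v)\ne0$ we have $|\xi|,|\eta|\le2s$ and $\xi\eta=(u-u_0)(v-v_0)+O(s\delta)$. On $[\lambda/2,2L]$ the functions $h''$, $1/h''$ and $|h'''|$ are at most $C(\Lambda/\lambda)^k$. Taylor's formula for the mixed difference gives
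\begin{align*}
h(q(v)-q(u))={}&h(z-\xi)+h(z+\eta)-h(z)-h''(z)(u-u_0)(v-v_0)\\
&+O\bigl((\Lambda/\lambda)^k(s^3+s\delta)\bigr).
\end{align*}
The first three terms can be absorbed into $f$ and $g$. For the remainder we have $t(s^3+s\delta)\le\omega^{1/5}+\omega^{3/20}$. By Plancherel's theorem, for $|f|,|g|\le1$ the mean value of
\[
f(u)g(v)\exp\bigl(-ith''(z)(u-u_0)(v-v_0)\bigr)
\]
over the square has modulus at most $(2\pi/(th''(z)s^2))^{1/2}\le C(\Lambda/\lambda)^{k/2}\omega^{1/10}$. Altogether
\[
\Theta(t)\le C\Lambda\lambda+C(\Lambda/\lambda)^k\omega^{1/10}\le C\Lambda^k\omega^\gamma ,
\]
which is (\ref{point}).

Now let $0<\kappa<1$ and $\zeta=(\kappa^2/(2C_0\Lambda^k))^{1/\gamma}\le1$. Suppose that $t_1,\dots,t_\ell$ lie in an interval of length $\zeta/\varepsilon$, have mutual distances at least $1/\zeta$, and satisfy $\Theta(t_j)>\kappa$. We can choose
\[
Y_j=f_j(u)g_j(v)\exp(it_jh(q(v)-q(u))),\qquad|f_j|,|g_j|\le1,
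\]
such that $E(Y_j)$ is real and at least $\kappa$. For $j\ne l$, (\ref{point}) gives $|E(Y_j\overline{Y_l})|\le\Theta(t_j-t_l)\le\kappa^2/2$. Hence
\[
\ell^2\kappa^2\le E\Bigl(\Bigl|\sum Y_j\Bigr|^2\Bigr)\le\ell+\ell^2\kappa^2/2 ,
\]
so $\ell\le2/\kappa^2$. Taking a maximal system of such points, we see that $\{\Theta>\kappa\}$ has measure at most $4/(\kappa^2\zeta)$ in each interval of length $\zeta/\varepsilon$. Its measure in $[0,T]$ is therefore at most
\[
\frac4{\kappa^2\zeta}\Bigl(1+\frac{T\varepsilon}\zeta\Bigr)\le C\Lambda^{2k/\gamma}\kappa^{-2-4/\gamma}(1+T\varepsilon).
\]
Since $p-1/\gamma\ge3+4/\gamma$, integration over $\kappa$ yields
\[
\int_0^T\Theta(t)^{p-1/\gamma}dt\le C\Lambda^{2k/\gamma}(1+T\varepsilon).
\]
Finally $\min(t\varepsilon,1/t)\max(t\varepsilon,1/t)=\varepsilon$. So (\ref{point}) implies $\min(t\varepsilon,1/t)\Theta(t)^{1/\gamma}\le C\Lambda^{k/\gamma}\varepsilon$, and (\ref{mean}) follows.
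\end{proof}

\section{The distribution of $H$ under an arbitrary alternative}

We group the successive gaps into $N=\lfloor n/3\rfloor$ blocks. The first $N-1$ blocks have three gaps each, and the last has three, four or five. Let $\bL=(L_1,\dots,L_N)$ be the lengths of the blocks and $\Lambda_j=L_j+1/L_j$. Given $(\theta,\bL)$ the blocks are independent, and the inner points of each block are ordered uniform points.

Let $\psi_j(t)$ and $\chi_j(t)$ be the conditional cf's of the contributions of block $j$ to $H_\mu$ and to $H_0$. Then
\[
\hat f_\mu=E\Bigl(\prod\psi_j\Bigr),\qquad\hat f_0=E\Bigl(\prod\chi_j\Bigr),
\]
and $\chi_j$ does not depend on $\theta$. For $j<N$ the two outer gaps of the block provide the factors $f(u)$ and $g(v)$ of section 4. Thus $|\psi_j|$ is bounded by the function $\Theta$ of this block. The same holds for $|\chi_j|$, with the identity in place of $q$.

To verify (\ref{eps}) for the $j$-th block $J=(a,a+L_j)$, put $q_0=q(w)-w$ and average over $a<w<a+1$. This shows that (\ref{eps}) holds with
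\[
\varepsilon_j=\int_J\int_{|x|\le L_j+1}\min\bigl((q(u+x)-q(u)-x)^2,1\bigr)\,dx\,du .
\]
The blocks are disjoint and fill one period. Hence (\ref{L1b}) gives, for every value of $(\theta,\bL)$ and a suitable constant $C_1$,
\begin{equation}\label{epsj}
\max_j\varepsilon_j\le\varepsilon:=C_1n^3m,\qquad\sum_{j:\,L_j\le2}\varepsilon_j\le Cm .
\end{equation}

A product $\Pi(t)$ is called \emph{admissible} if it contains exactly one of the factors $\psi_j(t),\chi_j(t)$ for each $j$, except that at most two indices may be omitted. Let $t_0=n^{-1/2}\log n$.

\begin{lemma}
There is a function $Z\ge0$ of $\bL$, not depending on $\mu$, such that
\begin{gather}
E\Bigl(Z\Bigl(1+\sum L_j^{-1}\Bigr)\Bigr)\le\exp(-c\log^2n),\label{Z}\\
\prod|\chi_j(t)|\le Ct^{-2}Z\qquad(t\ge t_0).\label{chi}
\end{gather}
If $0<m\le\sqrt n/\log n$ and $T=\sqrt n/m$, then every admissible product satisfies, for all $(\theta,\bL)$,
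\begin{equation}\label{prod}
\int_{t_0}^T\min(t\varepsilon,1/t)\,|\Pi(t)|\,dt\le n^C\varepsilon Z .
\end{equation}
\end{lemma}

\begin{proof}
Fix $t_1\ge1$ with $C_0(5/2)^kt_1^{-\gamma}\le1/2$. We have $T\ge\log n\ge2t_1$. Consider a block with $j<N$ and $1\le L_j\le2$. By (\ref{point}), $|\chi_j(t)|\le1/2$ for all $t\ge t_1$. If $\varepsilon_j\le1/(t_1T)$, then also $|\psi_j(t)|\le1/2$ for $t_1\le t\le T$.

Every cf $\psi$ satisfies $1-|\psi(lt)|^2\le l^2(1-|\psi(t)|^2)$ for $l\in\mathbb N$. With $l=\lceil t_1/t\rceil$ we conclude that
\begin{equation}\label{decay}
|\chi_j(t)|\le e^{-c\min(t^2,1)}\quad(t>0),\qquad|\psi_j(t)|\le e^{-c\min(t^2,1)}\quad(0<t\le T).
\end{equation}
Let $\nu$ be the number of $j<N$ with $1\le L_j\le2$. By (\ref{epsj}) at most $Cmt_1T\le C\sqrt n$ of these blocks violate the condition on $\varepsilon_j$. With suitable constants we put
\[
V=\exp\bigl(-ct_0^2\max(\nu-C\sqrt n,0)\bigr),\qquad Z=V\prod_{j\le p+2}\Lambda_j .
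\]

In an admissible product we select $p$ factors with indices $j\le p+2$. By (\ref{decay}) the product of the other factors has modulus at most $V$ on $[t_0,T]$. To the selected factors we apply H\"older's inequality, with all exponents equal to $p$, and then (\ref{mean}). The integral in (\ref{prod}) is thus at most $C\varepsilon(1+T\varepsilon)Z$. Since $T\varepsilon=C_1n^{7/2}$, this proves (\ref{prod}).

For $\chi_j$, $j<N$, we may use (\ref{point}) with $\varepsilon=0$. It gives $|\chi_j(t)|^p\le|\chi_j(t)|^{2/\gamma}\le C\Lambda_j^pt^{-2}$. Applied to the first $p$ blocks, together with (\ref{decay}) for the others, this proves (\ref{chi}).

We can write $L_j=n\Gamma_j/\sum\Gamma_l$ with independent gamma variables, of order $3$ for $j<N$ and of order $3$, $4$ or $5$ for $j=N$. By Chernoff's bound, outside an event of probability $Ce^{-cn}$ we have $0.9\le\sum\Gamma_l/n\le1.1$, and at least $cn$ of the $\Gamma_j$, $j<N$, lie in $[1.1,1.8]$. So
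\begin{equation}\label{nu}
P\{\nu<cn\}\le Ce^{-cn},
\end{equation}
and hence $E(V^5)\le\exp(-c\log^2n)$. In the expansion of $(1+\sum L_j^{-1})\prod_{j\le p+2}\Lambda_j$ no $L_j$ has an exponent below $-2$. Since $2\cdot5/4<3$ and $L_j\le n$, the formula for Dirichlet moments shows that this variable has $L^{5/4}$-norm at most $n^C$. H\"older's inequality gives (\ref{Z}).
\end{proof}

Let $X$ be a standard exponential variable, and put
\[
a_r=E(h(X)),\qquad\sigma^2=\Var(h(X))-\operatorname{Cov}(h(X),X)^2>0 .
\]
For $r=2$ we have $\sigma=1$. It is classical that $(H_0-na_r)/(\sigma\sqrt n)$ is asymptotically standard normal, see Darling (1953). This also follows by the delta method, if the $x_i$ are written as independent exponential variables divided by their mean. By (\ref{decay}) and (\ref{nu}) we have $|\hat f_0(t)|\le e^{-cnt^2}+Ce^{-cn}$ for $0\le t\le t_0$. By (\ref{Z}) and (\ref{chi}),
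\begin{equation}\label{tail}
\int_{t_0}^\infty|\hat f_0(t)|\,dt\le\exp(-c\log^2n).
\end{equation}
The standardized cf's therefore converge in $L^1$. Consequently $H_0$ has a density $f_0$ with
\begin{equation}\label{llt}
\sup_z\bigl|\sigma\sqrt n\,f_0(na_r+\sigma\sqrt n\,z)-\phi(z)\bigr|\to0 .
\end{equation}

\begin{thm}
Let $r>0$. There are constants $C$ and $n_1$, depending only on $r$, such that for $n\ge n_1$ and every distribution $\mu$ on the circle
\begin{equation}\label{shift}
\sup_z\bigl|P\{H_\mu\le z\}-P\{H_0+m\le z\}\bigr|\le C\,m(1+m)\frac{\log^2n}n .
\end{equation}
\end{thm}

\noindent Remark: A small shift $m$ changes central probabilities by the order $m/\sqrt n$. The bound (\ref{shift}) is of smaller order whenever $m=o(\sqrt n/\log^2n)$, however small $m$ may be.

\begin{proof}
We may assume $0<m\le\sqrt n/\log n$, since otherwise the assertion is trivial. Put $T=\sqrt n/m$. Esseen's smoothing inequality (Feller (1971), XVI.3) bounds the left side of (\ref{shift}) by
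\begin{equation}\label{Ess}
\frac2\pi\int_0^T\bigl|\hat f_\mu(t)-e^{itm}\hat f_0(t)\bigr|\frac{dt}t+\frac{24\sup f_0}{\pi T}.
\end{equation}
The last term is at most $Cm/n$ by (\ref{llt}).

From (\ref{var}), and (\ref{cov}) with $g(z)=e^{itz}$, we get
\[
\bigl|\hat f_\mu(t)-e^{itm}\hat f_0(t)\bigr|\le t\bigl|E\bigl(e^{itH_0}(W-m)\bigr)\bigr|+\tfrac12t^2\Var(W)\le Ct^2m(1+m).
\]
So the interval $(0,t_0)$ contributes at most $Cm(1+m)t_0^2$ to (\ref{Ess}), which is the right side of (\ref{shift}). On $[t_0,T]$ the factor $e^{itm}$ may be dropped, at a cost of at most $m/n$ by (\ref{tail}). It remains to show
\begin{equation}\label{rest}
\int_{t_0}^T|\hat f_\mu(t)-\hat f_0(t)|\frac{dt}t\le C\frac mn .
\end{equation}

Let $I_1$ and $I_2$ be the parts of $[t_0,T]$ where $t\le\varepsilon^{-1/2}$ and $t>\varepsilon^{-1/2}$. By (\ref{prod}) every admissible product satisfies
\begin{equation}\label{two}
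\int_{I_1}t|\Pi(t)|\,dt\le n^CZ,\qquad\int_{I_2}|\Pi(t)|\frac{dt}t\le n^CmZ .
\end{equation}
On $I_2$ we apply this to $\prod\psi_j$ and $\prod\chi_j$ separately. By (\ref{Z}) the contribution to (\ref{rest}) is at most $m/n$.

On $I_1$ put $\Delta_j=\psi_j-\chi_j$. Telescoping twice gives
\begin{equation}\label{tele}
\prod\psi_j-\prod\chi_j=\sum_j\Delta_j\Pi_j+\sum_{j<l}\Delta_j\Delta_l\Pi_{jl}
\end{equation}
with the admissible products
\[
\Pi_j=\prod_{i\ne j}\chi_i,\qquad\Pi_{jl}=\prod_{i<j}\psi_i\prod_{i>j,\ i\ne l}\chi_i .
\]
Let $W^{(j)}$ be the contribution of block $j$ to $W$, and put $Q_j=E((W^{(j)})^2\mid\theta,\bL)$. Let $B_j$ be the conditional expectation, given $\bL$, of the sum of the $B(x_i)$ over this block. Given $\bL$, the length of each gap in the block has a density bounded by $4/L_j$. Hence lemma 1 yields
\begin{equation}\label{BQ}
B_j+\av{Q_j}\le n^Cm/L_j .
\end{equation}
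We have $|\Delta_j|^2\le t^2Q_j$, and so $|\Delta_j\Delta_l|\le t^2(Q_j+Q_l)$. In the first sum of (\ref{tele}) the factor $\Pi_j$ does not depend on $\theta$, so only $\av{\Delta_j}$ is needed. We expand $\exp(itW^{(j)})$ to the first order and average the linear term over $\theta$ with all gap lengths fixed. By (\ref{B}), (\ref{BQ}) and $t\ge n^{-1/2}$ this gives
\[
|\av{\Delta_j}|\le tB_j+\tfrac12t^2\av{Q_j}\le t^2n^Cm/L_j .
\]
The $Q_j$ do not depend on $t$, and (\ref{two}) holds for every $\theta$. Therefore
\begin{align*}
\int_{I_1}\Bigl|\av{\prod\psi_j-\prod\chi_j}\Bigr|\frac{dt}t
&\le n^CZ\Bigl(\sum_j\frac m{L_j}+\sum_{j<l}\av{Q_j+Q_l}\Bigr)\\
&\le n^CmZ\sum_jL_j^{-1}.
\end{align*}
By (\ref{Z}) the expectation over $\bL$ is at most $m/n$. This proves (\ref{rest}).
\end{proof}

\section{The power of the circular tests}

\begin{thm}
Let $r>0$ and $0<\alpha<1$, and consider the circular test of exact level $\alpha$.
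\begin{itemize}
\item[(a)] There is an $n_0=n_0(r,\alpha)$ such that
\[
\beta_n(\mu)>\alpha\qquad\text{for every }n\ge n_0\text{ and every }\mu\ne\mu_0 .
\]
\item[(b)] Let $\mu_n\ne\mu_0$ be any sequence of distributions, and put $v_n=m_n(\mu_n)/(\sigma\sqrt n)$. If $v_n\log^2n\to0$, then
\begin{equation}\label{local}
\beta_n(\mu_n)-\alpha=(1+o(1))\,\phi(z_\alpha)\,v_n .
\end{equation}
Without this condition,
\[
\beta_n(\mu_n)\to\alpha\iff v_n\to0,\qquad\beta_n(\mu_n)\to1\iff v_n\to\infty .
\]
\item[(c)] $\beta_n(\mu)\to1$ for every fixed $\mu\ne\mu_0$.
\end{itemize}
\end{thm}

\noindent Remarks: The alternatives may be discrete or singular. For Greenwood's statistic
\[
v_n=\frac{n^{3/2}}2\Bigl(E_{\mu_n}(G)-\frac2{n+1}\Bigr).
\]
In the example of section 1, $B(x)=\frac12(n/M)^2u(1-u)$, where $u$ is the fractional part of $Mx/n$. If $M/n\to\infty$, this gives $v_n=(1+o(1))n^{5/2}/(12M^2)$. Formula (\ref{local}) then describes the effect of rounding on the rejection probability for all $M$ with $M/(n^{5/4}\log n)\to\infty$.

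\begin{proof}
By (\ref{llt}) we have $(\tau_n-na_r)/(\sigma\sqrt n)\to z_\alpha$ and, for $v\ge0$,
\begin{equation}\label{null}
P\{H_0>\tau_n-\sigma\sqrt n\,v\}-\alpha=\int_0^v\bigl(\phi(z_\alpha-s)+o(1)\bigr)\,ds ,
\end{equation}
where the $o(1)$ is uniform in $s$. If $v_n\log^2n\to0$, the right side of (\ref{shift}) is $o(v_n)$. This proves (\ref{local}).

Since (\ref{local}) holds for every such sequence, it holds uniformly for $0<m\le n^{1/3}$. In view of (\ref{pos}) this proves (a) for all alternatives with $m\le n^{1/3}$.

Let $m>n^{1/3}$ and $v=m/(\sigma\sqrt n)$. For every $u$, the test rejects if $H_0>\tau_n-u$ and $W\ge u$. By (\ref{low}) and (\ref{null}) we obtain, for large $n$ and integers $1\le K\le\log n$,
\begin{align}
\beta_n(\mu)&\ge P\{H_0>\tau_n-cK^{-r-1}m\}-2/K!-Cn^{-7/30}\label{p1}\\
&\ge\alpha+c_\alpha K^{-r-1}\min(v,1)-2/K!-Cn^{-7/30},\label{p2}
\end{align}
where $c_\alpha>0$ depends only on $r$ and $\alpha$. Take $K=\lfloor\log n\rfloor$. The second term in (\ref{p2}) is at least a constant multiple of $n^{-1/6}(\log n)^{-r-1}$. For large $n$ it exceeds the sum of the two error terms, independently of $\mu$. This completes the proof of (a).

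We turn to the equivalences in (b). If $v_n\to0$, then $E(W^2)=o(n)$ by (\ref{var}), so the power tends to $\alpha$. If $v_n$ is bounded away from zero along a subsequence, then (\ref{p2}) with a sufficiently large fixed $K$ keeps the power away from $\alpha$ along it. If $v_n\to\infty$, then (\ref{p1}) gives $\liminf\beta_n(\mu_n)\ge1-2/K!$ for every $K$, so the power tends to $1$.

Now suppose that $m\le b\sqrt n$ along a subsequence, with a constant $b>0$, and restrict $n$ to it. The negative part of $W$ has expectation $o(\sqrt n)$. For $m\le n^{1/3}$ this follows from (\ref{var}). For $m>n^{1/3}$ it follows from $E(W^2)=O(n)$ and $P\{W<0\}\to0$, the latter by (\ref{low}). Put
\[
g(z)=\min\bigl(1,\max(0,(\tau_n-z)/\sqrt n-2b)\bigr).
\]
Then $E(g(H_0))$ has a limit $g_0>0$, and (\ref{cov}) gives
\[
E\bigl(g(H_0)\max(W,0)\bigr)\le b\sqrt n\,g_0+o(\sqrt n).
\]
By Markov's inequality the event $\{W>2b\sqrt n\}$ contributes at most $g_0/2+o(1)$ to $E(g(H_0))$. The test accepts if $g(H_0)>0$ and $W\le2b\sqrt n$. Hence $1-\beta_n(\mu_n)\ge g_0/2-o(1)$, which completes (b).

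For a fixed $\mu\ne\mu_0$ there is an $s\in(0,1)$ such that
\[
\frac{B(ns)}{(ns)^r}=\int_0^1h\Bigl(\frac{Q(u+s)-Q(u)}s\Bigr)du>0 .
\]
This number does not depend on $n$. By (\ref{L1a}) we have $\liminf m_n(\mu)/n>0$, and (c) follows from (b).
\end{proof}

\section*{References}
\begin{description}
\item[] Bentkus, V. and G\"otze, F. (1997) On the lattice point problem for ellipsoids, \emph{Acta Arithmetica} \textbf{80}, 101--125.
\item[] Bentkus, V. and G\"otze, F. (1999) Lattice point problems and distribution of values of quadratic forms, \emph{Annals of Mathematics} \textbf{150}, 977--1027.
\item[] Chibisov, D.M. (1961) On the tests of fit based on sample spacings, \emph{Theory of Probability and its Applications} \textbf{6}, 325--329.
\item[] Cohen, A. and Sackrowitz, H.B. (1975) Unbiasedness of the chi-square, likelihood ratio, and other goodness of fit tests for the equal cell case, \emph{Annals of Statistics} \textbf{3}, 959--964.
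\item[] Darling, D.A. (1953) On a class of problems related to the random division of an interval, \emph{Annals of Mathematical Statistics} \textbf{24}, 239--253.
\item[] Efron, B. and Stein, C. (1981) The jackknife estimate of variance, \emph{Annals of Statistics} \textbf{9}, 586--596.
\item[] Feller, W. (1971) \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, New York.
\item[] Frey, J. (2009) Unbiased goodness-of-fit tests, \emph{Journal of Statistical Planning and Inference} \textbf{139}, 3690--3697.
\item[] Greenwood, M. (1946) The statistical study of infectious diseases, \emph{Journal of the Royal Statistical Society} \textbf{109}, 85--110.
\item[] Kimball, B.F. (1950) On the asymptotic distribution of the sum of powers of unit frequency differences, \emph{Annals of Mathematical Statistics} \textbf{21}, 263--271.
\item[] Lockhart, R.A. (2016) Inefficient best invariant tests, arXiv:1608.05994.
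\item[] Massey, F.J. (1950) A note on the power of a non-parametric test, \emph{Annals of Mathematical Statistics} \textbf{21}, 440--443.
\item[] Montgomery, H.L. (1971) \emph{Topics in Multiplicative Number Theory}, Lecture Notes in Mathematics 227, Springer, Berlin.
\item[] Moran, P.A.P. (1951) The random division of an interval II, \emph{Journal of the Royal Statistical Society, Series B}, \textbf{13}, 147--150.
\item[] Pyke, R. (1965) Spacings (with discussion), \emph{Journal of the Royal Statistical Society, Series B}, \textbf{27}, 395--449.
\item[] Rao, J.S. (1976) Some tests based on arc-lengths for the circle, \emph{Sankhy\=a, Series B}, \textbf{38}, 329--338.
\item[] Royen, T. (2010) The distribution of the square sum of Dirichlet random variables and a table with quantiles of Greenwood's statistic, arXiv:1008.4059.
\item[] Sethuraman, J. and Rao, J.S. (1970) Pitman efficiencies of tests based on spacings, in: Puri, M.L. (Ed.) \emph{Nonparametric Techniques in Statistical Inference}, Cambridge University Press.
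\item[] Thompson, R. (1966) Bias of the one-sample Cram\'er--von Mises test, \emph{Journal of the American Statistical Association} \textbf{61}, 246--247.
\item[] Weiss, L. (1956) A certain class of tests of fit, \emph{Annals of Mathematical Statistics} \textbf{27}, 1165--1170.
\end{description}

\end{document}
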